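# Distribution-Free Sufficient Dimension Reduction via Matching Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sufficient dimension reduction looks for a feature of the input that retains everything the input says about the output. We determine the statistical cost of finding such a feature when only the dependence is modelled and both marginal distributions are arbitrary. Candidate models are specified up to separable factors and scored by how well they match the observed inputs to the observed outputs. With $e^H$ candidates and $n$ samples, the minimax loss of sufficiency is of order $(H+J_n)/n$, where $J_n$ is the mutual information that remains between the inputs and outputs after their pairing is erased. In terms of squared-loss mutual information (SMI), the rate is $(H+\mathrm{SMI})/n$, up to a factor $\log(2+n/\mathrm{SMI})$ on the second term. Thus the two infinite-dimensional marginals cost about as much as SMI real parameters. The upper bounds are finite-sample oracle inequalities with absolute constants, and they assume only that the density ratio exists. The bound in terms of SMI also holds for the inverse optimal transport estimator, which needs one matrix balancing per candidate. The lower bounds hold for one-dimensional linear projections and bounded density ratios.

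**Keywords:** dimension reduction, odds ratio, mutual information, matrix scaling, minimax rate.

## 1 Introduction

*Sufficient dimension reduction* (SDR) seeks a low-dimensional feature given which the output is conditionally independent of the input (Li, 1991; Cook, 1998). Sufficiency is a property of the dependence between input and output. One would therefore like to find a sufficient feature from a model of the dependence alone.

*Smoothing methods* can estimate a sufficient subspace at fast rates (Xia, 2007; Dalalyan et al., 2008; Yuan et al., 2023). However, they require a regular or known input distribution. *Kernel dimension reduction* (KDR) is consistent under weak conditions (Fukumizu et al., 2009), but that theorem gives no rate.

Suzuki and Sugiyama (2013) proposed to model only the *density ratio* of the joint distribution to the product of its marginals. Their *least-squares dimension reduction* (LSDR) maximizes an estimate of *squared-loss mutual information* (SMI). Their analysis leaves two gaps. First, it concerns the value of SMI at a fixed projection, and does not cover the projection that is selected. Second, a model for the density ratio is not free of the marginals, since the ratio must integrate to one against each of them. In fact, the ratio can determine the marginals completely (Section 2.2).

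The first gap has been studied in *contrastive learning*. Oko et al. (2025) and Lin and Mei (2025) showed that minimizers of the InfoNCE loss are approximately sufficient. These are the results closest to ours. They assume that the density ratio and all candidates lie in an interval $[1/B,B]$. The generalization bound of Lin and Mei is of order $n^{-1/2}$, with a constant polynomial in $B$.

The second gap is removed by *odds-ratio models*, which specify the density ratio only up to a factor $a(x)b(y)$ (Osius, 2004; Chen, 2007). They can be fitted by the conditional likelihood of the observed pairing (Kalbfleisch, 1978), whose consistency in parametric models was proved by Sei and Yano (2022). They can also be fitted by *inverse optimal transport* (Dupuy & Galichon, 2014; Andrade et al., 2024). For a known bounded cost and unpaired samples, Rigollet and Stromme (2022) obtained parametric rates for the transport plan, with constants exponential in the range of the cost. To our knowledge, the cost of the unknown functions $a$ and $b$ has not been determined for general models and marginals.

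**Table 1:** Guarantees for the selected model. Here $H$ is the logarithm of the number of candidates.

| Method | Model for | Guarantee | Lower bound |
|---|---|---|---|
| KDR | Conditional covariance | Consistency | None |
| LSDR | Bounded density ratio | Fixed projection only | None |
| InfoNCE (Lin & Mei) | Density ratio in $[1/B,B]$ | $\mathrm{poly}(B)\sqrt{H/n}$ | None |
| Sei & Yano | Parametric odds ratio | Consistency | None |
| This paper | **Any odds ratio** | $(H+\mathrm{SMI})/n$, up to a logarithm | **Yes** |

In this paper we close both gaps (see Table 1). We first prove an oracle inequality for the feature selected by conditional likelihood. It shows that SMI acts as the effective number of nuisance parameters in the marginals. We then extend the inequality to the inverse optimal transport estimator. Finally, we show that the term $\mathrm{SMI}/n$ is unavoidable, even when there are only two candidates.

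## 2 Dimension Reduction via Matching Likelihoods

This section defines the loss and the models, relates SMI to the information in an unpaired sample, and analyzes the two estimators.

### 2.1 Sufficient Dimension Reduction

Let $(X,Y)$ have distribution $P$ on a product of two measurable spaces. Let $\mu$ and $\nu$ be its marginals, and put $Q=\mu\otimes\nu$. Our only standing assumption is that the density ratio
$$g^*=\mathrm dP/\mathrm dQ$$
exists. We observe $n\ge2$ independent pairs $(x_i,y_i)$ from $P$. We write $\mathrm E$ for expectation when pairs are drawn from $P$, and $\mathrm E_Q$ when they are drawn from $Q$.

A *feature map* is a measurable function $T$ of the input. Linear SDR is the case $T(x)=Wx$. The pair $(T(X),Y)$ has density ratio $g_T=\mathrm E_Q[g^*\mid T(X),Y]$. We measure the loss of sufficiency by
$$L(T):=\int\big(\sqrt{g^*}-\sqrt{g_T}\big)^2\,\mathrm dQ\in[0,2].$$
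This is the mean squared Hellinger distance between the conditional distributions of $Y$ given $X$ and given $T(X)$. It vanishes exactly when $Y\perp\!\!\!\perp X\mid T(X)$. When the mutual information (MI) is finite, we also consider
$$I(T):=\mathrm{MI}(X,Y)-\mathrm{MI}(T(X),Y)=\mathrm E\log(g^*/g_T)\ \ge\ L(T).$$

### 2.2 Odds-Ratio Models

A density ratio satisfies $\int g^*(x,y)\,\nu(\mathrm dy)=1$ for $\mu$-almost all $x$. Suppose, for example, that $X$ has a Lebesgue density and $g^*$ is the ratio of a correlated pair of standard normal variables. Uniqueness of Laplace transforms then forces $\nu$ to be standard normal, and $\mu$ as well. To leave the marginals free, we must allow separable factors.

A *candidate* is a finite non-negative measurable function $g(x,y)$, together with a feature map $T_g$ through which it depends on $x$. We say that $P$ *follows* $g$ if
$$g^*(x,y)=a(x)\,b(y)\,g(x,y)\qquad Q\text{-almost everywhere}$$
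for some positive measurable functions $a$ and $b$. In that case $T_g$ is sufficient. Every model $P(\mathrm dy\mid x)\propto g(x,y)\,\nu_0(\mathrm dy)$ follows $g$, whatever the input distribution and the base measure $\nu_0$ may be.

The *approximation error* of a candidate is
$$\mathcal E(g):=\inf\Big\{\mathrm E\log\frac{g^*}{f}\ :\ f=abg,\ \ a,b>0,\ \ \int f\,\mathrm dQ=1\Big\}.$$
We consider a countable family $\mathcal G$ of candidates, with complexities $\Delta(g)$ such that $\sum_{g\in\mathcal G}e^{-\Delta(g)}\le1$. For a finite family we may take $\Delta=\log|\mathcal G|$.

### 2.3 Squared-Loss Mutual Information

Following Suzuki and Sugiyama (2013), let $\mathrm{SMI}=\frac12\int(g^*-1)^2\,\mathrm dQ$. We also define
$$\chi:=\mathrm E\,g^*=1+2\,\mathrm{SMI},\qquad \chi_n:=\mathrm E\min(g^*,n),\qquad \kappa_n:=\chi_n\Big(5+\log\frac n{\chi_n}\Big).$$
The quantity $\kappa_n$ increases with $\chi_n$, and $\chi_n\le\min(\chi,n)$. By dominated convergence, $\kappa_n/n\to0$ even if SMI is infinite.

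For a function $g$, let $G$ be the $n\times n$ matrix with entries $g(x_i,y_j)$, and let
$$M_g:=\frac{\operatorname{per}G}{n!}=\frac1{n!}\sum_{\pi}\prod_{i=1}^n g(x_i,y_{\pi(i)}).$$
The sum is over all permutations. If the outputs are shuffled at random, the resulting sample has density $M_{g^*}$ with respect to $Q^n$. Hence
$$J_n:=\mathrm E\log M_{g^*}$$
is the mutual information between the inputs and the unordered outputs. It is controlled by SMI.

**Lemma 1.** *If SMI is finite and $s=2\,\mathrm{SMI}>0$, then*
$$J_n\le\sum_{m=1}^n\log\Big(1+\frac sm\Big)\le s+s\log\Big(1+\frac ns\Big).$$
*If also the maximal correlation $\rho$ of $X$ and $Y$ is less than one, then $J_n\le s/(1-\rho^2)$.*

Appendix A contains the proof. The second assertion comes from a known second-moment formula for the *broken sample* problem (Bai & Hsing, 2005; Jiao et al., 2025).

### 2.4 Feature Selection by Matching

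Given the inputs and the unordered outputs, the probability of the observed pairing does not depend on $a$ or $b$. Multiplied by $n!$, it equals
$$\Lambda_g:=\frac{\prod_{i=1}^n g(x_i,y_i)}{M_g},$$
with $0/0=0$. For $\lambda>0$, we select
$$\widehat g\in\operatorname*{argmax}_{g\in\mathcal G}\big[\log\Lambda_g-\lambda\Delta(g)\big].\tag{1}$$
A maximizer exists because $\Lambda_g\le n!$ and only finitely many candidates have complexity below any given level. Ties are broken by a fixed ordering.

#### 2.4.1 Convergence Analysis

Our main upper bound is the following.

**Theorem 1.** *Let $\lambda=3$. For every $P\ll Q$ and every family $\mathcal G$,*
$$\mathrm E\,L(T_{\widehat g})\le\inf_{g\in\mathcal G}\Big\{\mathcal E(g)+\frac{3\Delta(g)}n\Big\}+\frac{\min(J_n,\kappa_n)}n.$$

The proof is in Appendix B. The infimum is the usual risk bound for penalized likelihood with no nuisance parameters (Barron & Cover, 1991; Zhang, 2006). The last term is the entire cost of the marginals. It involves no smoothness of $a$ and $b$, no bound on the candidates, and no dimension.

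The proof does not estimate $a$ or $b$. The statistic $\Lambda_g$ has mean at most one under independence, so it is a permutation e-value (see Koning, 2023). It sees the inputs only through $T_g$. Such a statistic cannot much exceed $\prod_i g_{T_g}(x_i,y_i)$, which falls short of $\prod_i g^*(x_i,y_i)$ by a factor exponential in $nL(T_g)$. A correct candidate falls short only by the factor $M_{g^*}$.

A larger penalty gives a bound on the loss of Shannon information.

**Theorem 2.** *Suppose that SMI is finite. Let $0<\delta<1$ and $\lambda=1+(1+2\log n)/\delta$. Then*
$$(1-\delta)\,\mathrm E\,I(T_{\widehat g})\le\inf_{g\in\mathcal G}\Big\{\mathcal E(g)+\frac{\lambda\Delta(g)}n\Big\}+\frac{J_n+5\chi}n.$$

This is also proved in Appendix B. If $g$ equals $g_T$ up to separable factors, then $\mathcal E(g)\le I(T)$. The selected feature therefore competes with the most informative of these features, even when none is sufficient.

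#### 2.4.2 Practical Implementation

Permanents of non-negative matrices can be approximated in randomized polynomial time (Jerrum et al., 2004). Matrix balancing is much cheaper. If $\operatorname{per}G>0$, alternately normalizing the rows and columns of $G$ converges to a doubly stochastic matrix $B^g$ (Sinkhorn & Knopp, 1967). This is the entropic transport plan for the cost $-\log g$. Define
$$\widetilde\Lambda_g:=\prod_{i=1}^n nB^g_{ii},\qquad \widetilde g\in\operatorname*{argmax}_{g\in\mathcal G}\big[\log\widetilde\Lambda_g-3\Delta(g)\big],\tag{2}$$
with $\widetilde\Lambda_g=0$ if $\operatorname{per}G=0$. This is the penalized inverse optimal transport estimator.

It fits $2n$ scaling factors to $n$ observations, a situation in which maximum likelihood can be inconsistent (Neyman & Scott, 1948). The next theorem shows that these factors cost only as much as $\kappa_n$ parameters.

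**Theorem 3.** *There is an absolute constant $C$ such that, for every $P\ll Q$ and every family $\mathcal G$ for which the right-hand side is finite,*
$$\mathrm E\,L(T_{\widetilde g})+\frac1{n^2}\,\mathrm E\sum_{i,j=1}^n\Big(\sqrt{nB^{\widetilde g}_{ij}}-\sqrt{\min\{g^*(x_i,y_j),n\}}\Big)^2\le C\inf_{g\in\mathcal G}\Big\{\mathcal E(g)+\frac{\Delta(g)+\kappa_n}n\Big\}.$$

Appendix C contains the proof. The second term on the left shows that the balanced matrix also recovers the density ratio, clipped at $n$, on all $n^2$ sample pairs.

For a positive, differentiably parametrized candidate, differentiating $\sum_{i,j}B^g_{ij}=n$ gives
$$\nabla\log\widetilde\Lambda_g=\sum_i\nabla\log g(x_i,y_i)-\sum_{i,j}B^g_{ij}\,\nabla\log g(x_i,y_j).$$
The natural gradient search on the Grassmann manifold used in LSDR can thus be applied to this criterion.

#### 2.4.3 Parametric and Non-Parametric Models

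We now specialize to linear SDR. Suppose that $X$ lies in the unit ball of $\mathbb R^d$ and that
$$P(\mathrm dy\mid x)\propto\exp\{u(W^*x,y)\}\,\nu_0(\mathrm dy).$$
Here $W^*$ is an $m\times d$ matrix with orthonormal rows, and $\mu$ and $\nu_0$ are arbitrary. The function $u$ belongs to a class $\mathcal U$ whose members are $\ell$-Lipschitz in their first argument. Let $N(\epsilon)$ be the covering number of $\mathcal U$ in the supremum norm.

**Corollary 1.** *For each $\epsilon>0$ with $N(\epsilon)<\infty$, there is a finite family $\mathcal G$, not depending on $P$, for which the projection selected by (1) with $\lambda=3$ satisfies*
$$\mathrm E\,L(\widehat W)\le2\epsilon^2+\frac{3\log N(\epsilon)+3md\log(1+2\ell/\epsilon)+\kappa_n}n.$$

See Appendix B for the proof. Suppose that SMI is finite. If $\log N(\epsilon)=O(p\log(1/\epsilon))$, the loss is $O((p+md)\log n/n)$. If $\log N(\epsilon)=O(\epsilon^{-\gamma})$, it is $O(n^{-2/(2+\gamma)})$ for every $\gamma>0$. This is faster than $n^{-1/2}$ throughout the range $\gamma<2$.

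The dimension $m$ need not be known, since a union over $m$ adds only $\log d$ to the complexities. Theorems 1 to 3 also apply conditionally to candidates trained on an independent sample. They therefore justify (1) and (2) as validation criteria for choosing among hyper-parameters and random restarts.

## 3 Minimax Lower Bounds

We now show that both the complexity term and the marginal term are necessary. In this section the output is a label, and every candidate has a feature map $x\mapsto w^\top x$. An estimator knows $\mathcal G$ and may return any vector $\widehat w$. For a distribution $\nu$ on finitely many labels, put
$$N_n(\nu):=\sum_y\min(1,n\nu_y).$$
Since $g^*(x,y)\le1/\nu_y$, every $P$ with output marginal $\nu$ has $\chi_n\le N_n(\nu)$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For every integer $k\ge1$, there is a family of $2^k$ candidates with inputs in $\mathbb R^{2k}$ such that every estimator has*
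$$\mathrm E\,L(\widehat w)\ge c\min(1,k/n)$$
*for some $P$ that follows a candidate and satisfies $J_n\le2$ and $\mathrm{SMI}\le1/2$.*

*(b) For every $\nu$ with $N_n(\nu)\ge2$, there are two candidates with inputs in $\mathbb R^2$ such that every estimator has*
$$\mathrm E\,L(\widehat w)\ge c\,N_n(\nu)/n$$
*for some $P$ that follows one of them and has output marginal $\nu$.*

The proof is in Appendix D. Part (b) matches Theorem 1, up to the logarithm, for each label distribution separately. Its construction is a logistic model with an unknown intercept for each label. A small fraction of the inputs is ambiguous between two labels. As long as these pairs of labels form a forest, the intercepts conceal which feature is correct.

To summarize, consider a constraint $\mathcal C$ on $P$. For a family $\mathcal G$, take the minimax value of $\mathrm E\,L(\widehat w)$ over distributions that follow a candidate and satisfy $\mathcal C$. Let $\mathcal R_n(k;\mathcal C)$ be the supremum of this value over input dimensions, label sets, and families of at most $2^k$ candidates.

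**Corollary 2.** *For all $n\ge2$, $k\ge1$ and $s\ge2$, up to absolute constants,*
$$\mathcal R_n(k;\,J_n\le s)\asymp\min\Big(1,\frac{k+s}n\Big),$$
$$\min\Big(1,\frac{k+s}n\Big)\lesssim\mathcal R_n(k;\,\mathrm{SMI}\le s)\lesssim\min\Big(1,\frac{k+s\log(2+n/s)}n\Big).$$
*In particular, either risk tends to zero if and only if $k+s=o(n)$.*

## 4 Conclusions

Sufficient features can be learned from a model of the dependence alone. The minimax cost of leaving both marginals unspecified is $J_n/n$. Up to a logarithm, it is also $\mathrm{SMI}/n$. Conditional likelihood attains the first bound, and inverse optimal transport attains the second.

Several questions remain open. We do not know whether the logarithm in Corollary 2 is necessary. Our lower bounds concern the hardest family of a given size, and particular families may admit faster rates. Theorem 4(b) uses the free factor $b(y)$, so it does not apply when a candidate is known to be the exact density ratio. Finally, we have not addressed the global optimization of (1) or (2) over a large family.

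## A Proof of Lemma 1

We first prove a more general lemma that is used throughout. Fix a clipping level $\tau\in\{n,\infty\}$, and put
$$\bar g:=\min(g^*,\tau),\qquad\eta:=P(g^*>\tau),\qquad R_g:=\sum_i\log\bar g_{ii}-\log\Lambda_g.$$
A subscript $ij$ denotes evaluation at $(x_i,y_j)$.

A non-negative statistic $\Lambda$ is a *matching score* if, for every sample, its values on the $n!$ re-paired samples $(x_i,y_{\pi(i)})_{i\le n}$ sum to at most $n!$. Each $\Lambda_g$ is a matching score. The distribution $Q^n$ is invariant under re-pairing.

**Lemma 2.** *For every candidate $g$,*
$$\mathrm E R_g\le n\,\mathcal E(g)+\sum_{m=1}^n\log\frac{\mathrm E\bar g+m-1}m.\tag{3}$$
*If $\tau=\infty$, then also $\mathrm ER_g\le n\,\mathcal E(g)+J_n$.*

*Proof.* Take $f=abg$ with $\int f\,\mathrm dQ=1$ and $\mathrm E\log(g^*/f)<\infty$. If there is no such $f$, there is nothing to prove. Since $\Lambda_g=\Lambda_f$,
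$$\log\frac{\Lambda_{g^*}}{\Lambda_g}=\sum_i\log\frac{g^*_{ii}}{f_{ii}}+\log\frac{M_f}{M_{g^*}}.$$
The last ratio is invariant under re-pairing, so $\mathrm E[M_f/M_{g^*}]\le\mathrm E_QM_f=1$. Jensen's inequality gives
$$\mathrm E\log(\Lambda_{g^*}/\Lambda_g)\le n\,\mathcal E(g).$$
For $\tau=\infty$ we have $R_{g^*}=\log M_{g^*}$, which proves the last assertion.

It remains to prove (3) for $g=g^*$. Let
$$\Lambda^\circ:=\prod_{m=1}^n\frac{m\,g^*_{mm}}{\sum_{j\le m}g^*_{mj}}.$$
Visit the inputs $x_n,\dots,x_1$ in turn. Give $x_m$ an unused output with probability proportional to $g^*(x_m,\cdot)$, and stop if all these weights vanish. The value of $\Lambda^\circ/n!$ on a re-paired sample is the probability of producing that pairing. Hence $\Lambda^\circ$ is a matching score, and
$$\mathrm E[\Lambda^\circ/\Lambda_{g^*}]\le\mathrm E_Q[\Lambda^\circ M_{g^*}]\le\mathrm E_QM_{g^*}=1.$$
Moreover, because $\bar g\le g^*$,
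$$\sum_m\log\bar g_{mm}-\log\Lambda^\circ\le\sum_m\log\frac{\bar g_{mm}+\sum_{j<m}g^*_{mj}}m.$$
For $j<m$ we have $\mathrm Eg^*_{mj}=1$. Applying Jensen's inequality to the last two displays proves (3). □

The first inequality of Lemma 1 is (3) with $g=g^*$ and $\tau=\infty$. The next follows from
$$\sum_{m=1}^n\log\Big(1+\frac sm\Big)\le\int_0^n\log\Big(1+\frac st\Big)\mathrm dt\le s+s\log\Big(1+\frac ns\Big).\tag{4}$$

For the last assertion, let $1=\rho_0\ge\rho_1\ge\cdots$ be the singular values of the integral operator from $L_2(\nu)$ to $L_2(\mu)$ with kernel $g^*$. Then $\rho_1=\rho$ and $\sum_{l\ge1}\rho_l^2=s$. Integrating along the cycles of each permutation gives
$$\mathrm EM_{g^*}=\frac1{n!}\sum_\pi\mathrm E_Q\prod_ig^*_{ii}\,g^*_{i\pi(i)}=\frac1{n!}\sum_\pi\ \prod_{\text{cycles }c\text{ of }\pi}\ \sum_{l\ge0}\rho_l^{2|c|}.$$
By the cycle index formula, this is the coefficient of $t^n$ in $\prod_{l\ge0}(1-t\rho_l^2)^{-1}$. Since $\rho_0=1$, it is at most $\prod_{l\ge1}(1-\rho_l^2)^{-1}$. Therefore
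$$J_n\le-\sum_{l\ge1}\log(1-\rho_l^2)\le\frac s{1-\rho^2}.\qquad\blacksquare$$

## B Proofs of Theorems 1 and 2 and Corollary 1

For a feature map $T$, let $d_T=g_T$ on $\{g^*\le\tau\}$ and $d_T=\tau$ elsewhere. This function is positive $P$-almost surely.

**Lemma 3.** *If a matching score $\Lambda$ depends on the inputs only through $T(x_1),\dots,T(x_n)$, then*
$$\mathrm E\Big[\frac{\Lambda}{\prod_id_T(x_i,y_i)}\Big]\le(1+\eta)^n.$$

*Proof.* Split the expectation according to the set $S=\{i:g^*_{ii}>\tau\}$, which is empty if $\tau=\infty$. Fix $S$ and the pairs indexed by $S$.

For any non-negative function $\phi$ of $(T(x),y)$,
$$\int_{\{g^*\le\tau\}}\frac\phi{g_T}\,\mathrm dP\le\int\phi\,\mathrm dQ.$$
Apply this to each pair outside $S$. The integral over these pairs is at most $n^{-|S|}$ times the mean of $\Lambda$ when they are drawn from $Q$.

That mean is unchanged by permuting the outputs outside $S$. Averaging over these permutations bounds it by $n!/(n-|S|)!\le n^{|S|}$. Integrating over the pairs in $S$, we find that $S$ contributes at most $\eta^{|S|}$. Summing over $S$ completes the proof. □

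Let $r>0$, $\lambda=1+1/r$ and $T=T_g$. Write
$$e^{-R_g}=\frac{\Lambda_g}{\prod_id_T(x_i,y_i)}\cdot\prod_i\frac{d_T(x_i,y_i)}{\bar g_{ii}}.$$
Hölder's inequality with exponents $\lambda$ and $\lambda r$, followed by Lemma 3, gives
$$\mathrm E\,e^{-R_g/\lambda}\le(1+\eta)^{n/\lambda}\,\big[\mathrm E(d_T/\bar g)^r\big]^{n/(\lambda r)}.\tag{5}$$

We also use a standard selection bound. Suppose that $\mathrm Ee^{V_g}\le1$ for every $g\in\mathcal G$. Then any data-dependent choice $g'$ satisfies
$$\mathrm E[V_{g'}-\Delta(g')]\le\mathrm E\sum_ge^{V_g-\Delta(g)}-1\le0.\tag{6}$$

**Proof of Theorem 1.** Take $r=1/2$, so that $\lambda=3$. We have
$$\mathrm E(d_T/\bar g)^{1/2}\le\int\sqrt{g^*g_T}\,\mathrm dQ+\eta=1-\tfrac12L(T)+\eta.$$
Thus (5) implies
$$\mathrm E\exp\Big\{\frac{nL(T_g)-R_g}3-n\eta\Big\}\le1.\tag{7}$$
The candidate $\widehat g$ minimizes $R_g+3\Delta(g)$. Hence (6) gives, for every $g\in\mathcal G$,
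$$n\,\mathrm EL(T_{\widehat g})\le\mathrm ER_g+3\Delta(g)+3n\eta.$$

For $\tau=\infty$, we have $\eta=0$, and Lemma 2 gives the bound with $J_n$. For $\tau=n$, we have $n\eta\le\chi_n\le n$. Then (3) and (4) give
$$\mathrm ER_g+3n\eta\le n\,\mathcal E(g)+\chi_n\Big(4+\log\frac{2n}{\chi_n}\Big)\le n\,\mathcal E(g)+\kappa_n.\qquad\blacksquare$$

**Proof of Theorem 2.** Take $\tau=\infty$ and $r=\delta/(1+2\log n)$. For a feature map $T$, put
$$\zeta=\log(g^*/g_T),\qquad I_r(T)=-r^{-1}\log\mathrm Ee^{-r\zeta}.$$
By (5), $\mathrm E\exp\{(nI_r(T_g)-R_g)/\lambda\}\le1$. As above, (6) and Lemma 2 give
$$\mathrm EI_r(T_{\widehat g})\le\mathcal E(g)+\frac{\lambda\Delta(g)+J_n}n.$$
It suffices to show that $I_r(T)\ge(1-\delta)I(T)-5\chi/n$ for every $T$.

Let $\psi(t)=e^{-t}-1+t\ge0$. Since $\mathrm Ee^{-\zeta}\le1$, we have $\mathrm E\psi(\zeta)\le I(T)$. The inequality $-\log t\ge1-t$ gives
$$I_r(T)\ge I(T)-r^{-1}\mathrm E\psi(r\zeta).$$
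Put $t_0=4\log n$ and consider three ranges.

- For $t\le0$, the power series of $\psi$ gives $\psi(rt)\le r^2\psi(t)\le r\delta\,\psi(t)$.
- For $0\le t\le t_0$, we have $\psi(t)\ge t^2/(2+t)$. Hence $\psi(rt)\le r^2t^2/2\le r\delta\,\psi(t)$.
- For $t>t_0$, we have $\psi(rt)\le rt$.

Consequently,
$$I_r(T)\ge(1-\delta)I(T)-\mathrm E[\zeta\,1\{\zeta>t_0\}].$$
Finally,
$$P(\zeta>t)\le P(g^*>e^{t/2})+P(g_T<e^{-t/2})\le(\chi+1)e^{-t/2}\le2\chi e^{-t/2}.$$
It follows that $\mathrm E[\zeta\,1\{\zeta>t_0\}]\le2\chi(4\log n+2)/n^2\le5\chi/n$. ■

**Proof of Corollary 1.** Take an $\epsilon$-net of $\mathcal U$. Also take an $(\epsilon/\ell)$-net of the projection matrices in operator norm, with at most $(1+2\ell/\epsilon)^{md}$ elements. Let $\mathcal G$ consist of the functions $\exp\{u'(W'x,y)\}$ formed from the two nets, with $\Delta=\log|\mathcal G|$.

For some candidate $g$, the difference $\zeta=u'(W'x,y)-u(W^*x,y)$ satisfies $|\zeta|\le2\epsilon$. The function $f=g^*e^\zeta/\mathrm Ee^\zeta$ has the form $abg$. Hoeffding's lemma gives
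$$\mathcal E(g)\le\log\mathrm Ee^{\zeta}-\mathrm E\zeta\le2\epsilon^2.$$
Now apply Theorem 1. ■

## C Proof of Theorem 3

We need an upper bound on permanents. For $p\in[0,1]$, define
$$\omega(p):=1+\int_0^1\log\{p+t(1-p)\}\,\mathrm dt=\frac{p\log(1/p)}{1-p}.$$
This function is concave and increasing, with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(p)\le p\log(e/p)$.

The next lemma is the entropy argument of Radhakrishnan (1997), in the weighted form used by Cuckler and Kahn (2009) and Anari and Rezaei (2019).

**Lemma 4.** *For every non-negative $n\times n$ matrix $F$ with positive permanent, there is a doubly stochastic matrix $p$ such that*
$$n+\log\operatorname{per}F\le\sum_{i,j}p_{ij}\log\frac{F_{ij}}{p_{ij}}+\sum_{i,j}p_{ij}\,\omega(p_{ij}).$$

*Proof.* Draw a permutation $\pi$ with probability proportional to $\prod_iF_{i\pi(i)}$, and let $p_{ij}=\Pr(\pi(i)=j)$. Writing $\mathrm{Ent}$ for entropy, we have
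$$\log\operatorname{per}F=\mathrm{Ent}(\pi)+\sum_{i,j}p_{ij}\log F_{ij}.$$

Give the rows independent uniform times $t_i\in[0,1]$, independent of $\pi$. Visit them in decreasing order of time, and assign row $i$ an unused column with probability proportional to $p_{i\cdot}$. This defines a sub-probability distribution on permutations. Entropy is at most cross-entropy, so
$$\mathrm{Ent}(\pi)\le\sum_i\mathrm E_{\pi,t}\Big[-\log p_{i\pi(i)}+\log\sum_{l:\,t_l\le t_i}p_{i\pi(l)}\Big].$$
Given $\pi$ and $t_i$, the inner sum has mean $p_{i\pi(i)}+t_i(1-p_{i\pi(i)})$. Jensen's inequality and integration over $t_i$ complete the proof. □

Let $\mathrm{kl}(p,a)=p\log(p/a)-p+a$, which is at least $(\sqrt p-\sqrt a)^2$. For $p,a\in[0,1]$, we claim that
$$p\,\omega(p)\le\tfrac14\mathrm{kl}(p,a)+e^{10}a\,\omega(a),\qquad p\,\omega(p)\le4(\sqrt p-\sqrt a)^2+16\,a\,\omega(a).\tag{8}$$
Indeed, if $p\le ta$ with $t\ge1$, monotonicity and concavity give $p\,\omega(p)\le t^2a\,\omega(a)$. If $p>e^5a$, then $\mathrm{kl}(p,a)\ge4p$. If $p>4a$, then $4(\sqrt p-\sqrt a)^2\ge p$. Since $\omega\le1$, these cases prove (8).

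Now take $\tau=n$. Fix $g$, and write $B=B^g$ and $A_{ij}=\bar g_{ij}/n\in[0,1]$. Define
$$D_g=\sum_{i,j}\big(\sqrt{A_{ij}}-\sqrt{B_{ij}}\big)^2,\qquad\Omega=\sum_{i,j}A_{ij}\,\omega(A_{ij}),\qquad\Sigma=\sum_{i,j}A_{ij}-n,$$
$$\widetilde R_g=\sum_i\log\bar g_{ii}-\log\widetilde\Lambda_g=\sum_i\log\frac{A_{ii}}{B_{ii}}.$$
The variables $\Omega$ and $\Sigma$ do not depend on $g$. When $\widetilde\Lambda_g=0$, all exponentials below that contain $-\widet R_g$ are defined to be zero.

**Step 1: comparison with conditional likelihood.** The ratio $\prod_iG_{ii}/\operatorname{per}G$ is unchanged by row and column scaling. The van der Waerden inequality states that $\operatorname{per}B\ge n!/n^n$ for every doubly stochastic $B$ (Egorychev, 1981; Falikman, 1981). Passing to the limit in the balancing iteration therefore gives
$$\widetilde\Lambda_g=\Lambda_g\cdot\frac{n^n\operatorname{per}B}{n!}\ge\Lambda_g.$$

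In the other direction, apply Lemma 4 with $F=B$. Its first sum equals $-\sum_{i,j}\mathrm{kl}(p_{ij},B_{ij})$. The two inequalities in (8) then give
$$n+\log\operatorname{per}B\le e^{10}\sum_{i,j}B_{ij}\,\omega(B_{ij})\le C_1(\Omega+D_g),\qquad C_1=16e^{10}.$$
Since $n^n/n!\le e^n$, we obtain
$$\widetilde R_g\le R_g\le\widetilde R_g+C_1(\Omega+D_g).\tag{9}$$
By (7), $\mathrm Ee^{V'_g}\le1$ for
$$V'_g=\frac{nL(T_g)-\widetilde R_g-C_1(\Omega+D_g)}3-n\eta.$$

**Step 2: control of $D_g$.** Let $F_{ij}=\sqrt{A_{ij}B_{ij}}$. Lemma 4 and (8) give
$$\begin{aligned}n+\log\operatorname{per}F&\le\frac\Sigma2-\frac12\sum_{i,j}\mathrm{kl}(p_{ij},A_{ij})-\frac12\sum_{i,j}\mathrm{kl}(p_{ij},B_{ij})+\sum_{i,j}p_{ij}\,\omega(p_{ij})\\&\le\frac\Sigma2-\frac14\sum_{i,j}\big\{\mathrm{kl}(p_{ij},A_{ij})+\mathrm{kl}(p_{ij},B_{ij})\big\}+e^{10}\Omega\\&\le\frac\Sigma2-\frac{D_g}8+e^{10}\Omega.\end{aligned}$$

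Re-pairing the sample only permutes the columns of $A$ and $B$. Hence
$$\Lambda^\sharp=\frac{n!\prod_iF_{ii}}{\operatorname{per}F}$$
is a matching score, where we set $\Lambda^\sharp=0$ if $\operatorname{per}G=0$ or $\operatorname{per}F=0$. Lemma 3, with $T$ the identity map, gives $\mathrm E[\Lambda^\sharp/\prod_i\bar g_{ii}]\le e^{n\eta}$. When $\widetilde\Lambda_g>0$, we also have
$$\frac{\Lambda^\sharp}{\prod_i\bar g_{ii}}=\frac{n!}{n^n}\,\frac{e^{-\widetilde R_g/2}}{\operatorname{per}F}\ge\exp\Big\{-\frac{\widetilde R_g}2-n-\log\operatorname{per}F\Big\}.$$
Therefore $\mathrm Ee^{V''_g}\le1$ for
$$V''_g=-\frac{\widetilde R_g}2+\frac{D_g}8-\frac\Sigma2-e^{10}\Omega-n\eta.$$

**Step 3: selection.** Put $\alpha=1/(2+6C_1)$ and $V_g=\alpha V'_g+(1-\alpha)V''_g$. By convexity, $\mathrm Ee^{V_g}\le1$. In $V_g$, the coefficient of $D_g$ is at least $1/16$, and the coefficient of $-\widetilde R_g$ is a constant $\theta\in[1/3,1/2]$. Since $\Delta\ge0$ and $3\theta\ge1$,
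$$\frac{\alpha n}3L(T_{\widetilde g})+\frac{D_{\widetilde g}}{16}\le V_{\widetilde g}-\Delta(\widetilde g)+\theta\big\{\widetilde R_{\widetilde g}+3\Delta(\widetilde g)\big\}+\frac{1-\alpha}2\Sigma+C_1\Omega+n\eta.\tag{10}$$

Fix $g$ with $\mathcal E(g)<\infty$. By the definition of $\widetilde g$ and by (9), the term in braces is at most $R_g+3\Delta(g)$. The proof of Theorem 1 showed that $\mathrm ER_g\le n\,\mathcal E(g)+\kappa_n$.

The diagonal pairs have distribution $P$, and the off-diagonal pairs have distribution $Q$. Hence $\mathrm E\Sigma\le\chi_n$ and, by concavity,
$$\mathrm E\Omega\le\chi_n+n\int g^*\,\omega(\bar g/n)\,\mathrm dQ\le\chi_n+n\,\omega(\chi_n/n)\le\kappa_n.$$
Also $n\eta\le\chi_n\le\kappa_n$. Take expectations in (10), apply (6), and divide by $n$. The double sum in the theorem, divided by $n^2$, is $D_{\widetilde g}/n$. ■

## D Proofs of Theorem 4 and Corollary 2

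Both parts of Theorem 4 use one construction.

**The distributions.** Let the labels be $1,\dots,K$, all with positive mass under $\nu$. Fix $R\ge0$ and $\theta\in(0,1]$. Let $\varpi$ be a distribution on pairs of labels with both marginals equal to $\nu$. Choose real numbers $c(u,v,j)$, for labels $u,v$ and $1\le j\le k$, that are at least $2R+3$ apart. Index the coordinates of $\mathbb R^{2k}$ by $(j,r)$ with $r\in\{0,1\}$.

For $\sigma\in\{0,1\}^k$ and $\beta^0,\beta^1\in[0,R]^K$, define $P_{\sigma,\beta}$ as follows. Draw independently a pair $(u,v)\sim\varpi$, a uniform index $j$, and a point $(\xi_0,\xi_1)$ uniform on the unit disc. Set
$$X_{(j,r)}=c(u,v,j)+\beta^r_u-\beta^r_v+\xi_r,\qquad r=0,1,$$
and set all other coordinates to zero. With $\varsigma(t)=1/(1+e^{-t})$, let $Y=v$ with probability $\varsigma(\theta\xi_{\sigma_j})$, and let $Y=u$ otherwise. By symmetry of the disc, $Y$ has distribution $\nu$.

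**The candidates.** Let $T_\sigma(x)=\sum_jx_{(j,\sigma_j)}$. If $T_\sigma(x)=c(u,v,j)+t$ with $|t|\le R+1$, then $u$, $v$, $j$ and $t$ are uniquely determined, and we put
$$g_\sigma(x,y)=1\{y=u\}+e^{\theta t}\,1\{y=v\}.$$
Elsewhere put $g_\sigma=1$. These candidates do not depend on $\beta$.

We use only the cases $\beta=0$ and $k=1$. In either case,
$$P_{\sigma,\beta}(y\mid x)\propto g_\sigma(x,y)\exp(\theta\beta^{\sigma_1}_y),$$
so $P_{\sigma,\beta}$ follows $g_\sigma$.

**The loss of an arbitrary direction.** Given $w\in\mathbb R^{2k}$, let $Z=w^\top X$. Let $\sigma_j(w)$ be an index $r$ that maximizes $|w_{(j,r)}|$. Keeping only the term $y=v$ gives
$$L(w)=\mathrm E\sum_y\Big(\sqrt{P(y\mid X)}-\sqrt{P(y\mid Z)}\Big)^2\ge\mathrm E\Big[1\{u\ne v\}\operatorname{Var}\Big(\sqrt{\varsigma(\theta\xi_{\sigma_j})}\ \Big|\ Z,u,v,j\Big)\Big].$$
The derivative of $\sqrt\varsigma$ is at least $1/9$ on $[-1,1]$. The conditional variance is therefore at least $\theta^2/81$ times that of $\xi_{\sigma_j}$.

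Given $(u,v,j)$, the variable $Z$ equals $w_{(j,0)}\xi_0+w_{(j,1)}\xi_1$ plus a constant. For a unit vector $(e_0,e_1)$, rotational symmetry gives
$$\mathrm E\operatorname{Var}(\xi_r\mid e_0\xi_0+e_1\xi_1)=e_{1-r}^2/4.$$
So the expected conditional variance of $\xi_{\sigma_j}$ is at least $1/8$ whenever $\sigma_j(w)\ne\sigma_j$. This remains true if both coefficients vanish. Thus
$$L(w)\ge\frac{\theta^2\,\varpi(u\ne v)}{648}\cdot\frac{\#\{j:\sigma_j(w)\ne\sigma_j\}}k.$$

Give $\beta$ a prior, and let $\bar P_\sigma$ be the resulting mixture of the distributions $P^n_{\sigma,\beta}$. Suppose that mixtures whose indices differ in one coordinate have total variation distance at most $3/4$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for some $\sigma$ the expected fraction of misestimated coordinates is at least $(1-3/4)/2$. Hence
$$\sup_{\sigma,\beta}\mathrm E\,L(\widehat w)\ge\frac{\theta^2\,\varpi(u\ne v)}{5184}.\tag{11}$$

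**Proof of Theorem 4(a).** Take $K=2$, $R=0$ and $\theta^2=\min(1,k/n)$. Let $\varpi$ be uniform on the four pairs.

The Kullback–Leibler divergence between Bernoulli distributions with means $\varsigma(t)$ and $\varsigma(t')$ is at most $(t-t')^2/8$. Since $\mathrm E(\xi_0-\xi_1)^2=1/2$, neighbouring sample distributions have divergence at most $n\theta^2/(16k)\le1/16$. By Pinsker's inequality, (11) applies with $\varpi(u\ne v)=1/2$.

Because $|2\varsigma-1|\le1/2$ on $[-1,1]$,
$$\rho^2\le2\,\mathrm{SMI}=\mathrm E\{2P(Y=1\mid X)-1\}^2\le\tfrac12+\tfrac18.$$
Lemma 1 then gives $J_n\le5/3$.

**Proof of Theorem 4(b).** Take $k=1$, $\theta=1$ and $R=16Kn$. Let $\beta^0$ and $\beta^1$ be independent and uniform on $[0,R]^K$. Writing $N=N_n(\nu)$, put
$$q_y=\frac{\min(1,n\nu_y)}N,\qquad\varepsilon=\frac N{4n},\qquad\varpi(u,v)=\varepsilon q_uq_v+(\nu_u-\varepsilon q_u)\,1\{u=v\}.$$
Since $\varepsilon q_u\le\nu_u$, this is a distribution with both marginals equal to $\nu$. Also $\sum_yq_y^2\le1/N\le1/2$, so
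$$\varpi(u\ne v)\ge\frac N{8n}.$$
It remains to bound the distance between $\bar P_0$ and $\bar P_1$.

Form a multigraph on the labels with one edge for each observation having $u_i\ne v_i$. Its distribution is the same under both hypotheses. Count two parallel edges as a cycle of length two. A union bound over sequences of distinct observations and distinct labels gives
$$\Pr(\text{there is a cycle})\le\sum_{l\ge2}\Big(2n\varepsilon\sum_yq_y^2\Big)^l\le\sum_{l\ge2}2^{-l}=\frac12.$$

Condition on all pairs $(u_i,v_i)$, and suppose that the multigraph is a forest. Condition further on all disc points and outputs, which are independent of $\beta$. By rooting each tree, we find vectors $h^0,h^1\in[-n,n]^K$ such that
$$h^r_{u_i}-h^r_{v_i}=\xi_{i,r}\qquad\text{whenever }u_i\ne v_i.$$
For these observations, input coordinate $r$ equals
$$c(u_i,v_i,1)+(\beta^r+h^r)_{u_i}-(\beta^r+h^r)_{v_i}.$$
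The other inputs do not involve $\beta$.

The distributions of $\beta+h$ and $\beta$ differ by at most $2Kn/R=1/8$ in total variation. At this cost, we may delete $\xi_i$ from every input with $u_i\ne v_i$. Now average over the disc points and outputs. In the modified sample, each of these outputs is uniform on $\{u_i,v_i\}$ and independent of the rest of the sample. The distribution of the modified sample therefore does not depend on $\sigma$.

It follows that $\bar P_0$ and $\bar P_1$ are at distance at most $\frac12+\frac18+\frac18=\frac34$. The claim follows from (11). ■

**Proof of Corollary 2.** The upper bounds follow from Theorem 1 with $\Delta=k\log2$, together with Lemma 1 and $L\le2$. Theorem 4(a) gives the lower bound $\min(1,k/n)$ for both constraints.

For the constraint on SMI, let $\nu$ be uniform on $\lfloor s\rfloor$ labels. Then $g^*\le s$, so $\mathrm{SMI}\le s$. Also $N_n(\nu)=\min(\lfloor s\rfloor,n)\ge2$.

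For the constraint on $J_n$, put $l=\min(\lfloor s/2\rfloor,n-1)$. Give mass $1/n$ to each of $l$ labels, and give the remaining mass to one more label. Then $N_n(\nu)=l+1$, which is at least $2$ and at least $\min(s/2,n)$. The information $J_n$ is at most the entropy of the label counts. These are determined by the first $l$ counts, each of which has mean one. A non-negative integer variable with mean one has entropy at most $2\log2$. Hence $J_n\le2l\log2\le s$.

In both cases, Theorem 4(b) gives a lower bound of order $\min(1,s/n)$. Taking the larger of the two lower bounds completes the proof. ■
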